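# Last-Iterate KL Bounds for Finite-Particle SVGD with the RBF Kernel on Smooth Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stein variational gradient descent (SVGD) on $\mathbb R^d$ with $n$ particles, discrete time steps and the Gaussian (RBF) kernel. Existing guarantees for this algorithm are stated in kernel Stein discrepancy or other weak metrics. We bound the Kullback–Leibler (KL) divergence, per particle, between the joint law of the last iterate and the law of $n$ independent samples from the target. The target is assumed to satisfy a logarithmic Sobolev inequality and to have a potential with bounded Hessian. The initial law needs finite Fisher information and a moment of order above two. The bound is non-asymptotic. It holds for small bandwidths and step sizes, up to an explicit horizon, and conditionally on an event whose probability tends to one. With a tuned bandwidth and a bounded, compactly supported initial density, no conditioning is needed and the divergence decays polynomially in $n$, with a dimension-dependent exponent. For the median trick with steps $o(1/\log n)$, the divergence tends to zero when the sum of the steps lies between $(\log n)^{d/2}$ and $n/\log n$ in order, and the lower threshold is sharp. The proof shows that the entropy carried by scales too fine for the kernel to detect can hardly increase.

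## 1 Introduction

SVGD (Liu & Wang, 2016) approximates a target distribution $\pi$ by moving $n$ interacting particles deterministically. Each update is derived as a steepest-descent step for the KL divergence. The standard implementation uses the RBF kernel and sets its bandwidth by the median trick. The basic question is whether this algorithm makes the KL divergence small.

Most of the theory controls the *dissipation* of the KL divergence, which is the squared kernel Stein discrepancy (KSD). Korba et al. (2020) and Salim et al. (2022) did so for infinitely many particles, and Shi & Mackey (2023) for finitely many. Banerjee et al. (2025) obtained the rate $n^{-1/2}$ for the time-averaged KSD by following the entropy of the joint law of the particles. Z. Liu et al. (2027) weakened their assumptions, and Balasubramanian et al. (2026) deduced long-time propagation of chaos for time averages in KSD and Wasserstein distances. These results do not show that the entropy itself becomes small. For the RBF kernel, a small KSD need not even imply weak closeness (Gorham & Mackey, 2017).

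Stronger conclusions are known for other kernels or other algorithms. Carrillo et al. (2024) proved exponential decay of the KL divergence for the mean-field flow with reweighted kernels whose Fourier transform decays quadratically. Chizat et al. (2026) treated the mean-field flow with Riesz kernels on the torus, near equilibrium in general and globally in the Coulomb case. T. Liu et al. (2023) analyzed bilinear kernels and Gaussian targets. One can also add Langevin noise (Banerjee & Kim, 2026) or invert a regularized kernel operator (He et al., 2026). For the RBF kernel, the inequality that would bound the divergence by its dissipation fails (Duncan et al., 2023).

Fujisawa & Futami (2025) approached this kernel by viewing SVGD as an $(\epsilon,\delta)$-approximate gradient flow (AGF). Their convergence statement concerns infinitely many particles. It assumes time-uniform bounds on the eigenvalues of the kernel operator along the trajectory, which they note are hard to justify. They left open the removal of that assumption and the case of finitely many particles. Their experiments, run with the median trick, also showed that more particles give a smaller final error but slower convergence.

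We prove a KL bound for finitely many particles with no spectral assumption. Let $h$ be the bandwidth parameter, $\Gamma$ the sum of the step sizes and $\bar\gamma$ the largest step. Suppose that the target is smooth and log-Sobolev, and that the initial law has finite Fisher information and a moment of order $q>2$. For large $n$, small $h$, $\bar\gamma/h$ and $\Gamma/(nh)$, and at most $e^{n/2}$ steps, Theorem 1 gives

$$\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})\le C\Big[(h^{d/2}\Gamma)^{-\frac{q-2}{q+d}}+h^{\kappa}+\frac{\bar\gamma}{h}+\frac{\Gamma}{nh}\Big],\qquad \kappa=\kappa(d,q)>0 .$$

Here $P_T$ is the joint law of the last iterate, conditioned on an explicit event of probability tending to one. When the right-hand side is small, any fixed number of particles are close in KL divergence to independent samples from $\pi$.

We derive a polynomial rate for a tuned bandwidth (Corollary 1) and the exact time scale of the median trick (Corollary 2). For infinitely many particles the bound holds at all times without its last term (Theorem 2). A bias remains in our bound at a fixed bandwidth, and we do not claim exact convergence there.

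## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The norm and inner product of $L^2(\mathbb R^d,\mathrm dx)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The set of probability measures with finite second moment is $\mathcal P_2$. We identify measures with their densities and put $S(f)=\int f\log f$.

Problem-dependent constants $C,c>0$ may change from line to line. They depend only on $d$, $V$, $\mu_0$, $q$ and the threshold $M_0$ of Section 4.1.

### 2.1 Target and initial distributions

The target is $\pi=e^{-V}\in\mathcal P_2$. We absorb the normalizing constant into $V$, since the algorithm does not use it.

**Assumption 1.** *$V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|_{\rm op}\le L$.*

**Assumption 2.** *The target satisfies the logarithmic Sobolev inequality (LSI): for all $\mu\in\mathcal P_2$, $\mathrm{KL}(\mu|\pi)\le C_{\rm LS}^{-1}\int|\nabla\log(\mu/\pi)|^2\,\mathrm d\mu$.*

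**Assumption 3.** *The initial density satisfies $\sqrt{\mu_0}\in H^1(\mathbb R^d)$, and $\int|x|^q\,\mathrm d\mu_0<\infty$ for some $q>2$.*

Throughout, $p=q+d$ and $\alpha=(q-2)/(q+d)\in(0,1)$.

### 2.2 Stein variational gradient descent

Draw $X_0^1,\dots,X_0^n$ independently from $\mu_0$. Given deterministic step sizes $\gamma_t>0$, SVGD iterates

$$X_{t+1}^i=X_t^i+\frac{\gamma_t}{n}\sum_{j=1}^n e^{-|X_t^i-X_t^j|^2/h_t}\Big(\frac{2(X_t^i-X_t^j)}{h_t}-\nabla V(X_t^j)\Big),\qquad 0\le t<T. \tag{1}$$

We set $\Gamma=\sum_{t<T}\gamma_t$ and $\bar\gamma=\max_{t<T}\gamma_t$. For a configuration $x$, let $\mathrm{med}(x)$ be the median of its $\binom n2$ pairwise distances, and let $\mathrm{mom}(x)=\frac1n\sum_i|x^i|^2$. We consider two bandwidth rules with a parameter $h>0$:

- the *fixed rule* $h_t=h$;
- the *median rule* $h_t=h\,\mathrm{med}(X_t)^2$, with no update if the median vanishes.

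The median trick is the median rule with $h=1/\log n$.

It is convenient to describe one step as a map on measures. Write the current bandwidth as $4\ell^2$, and let $g_\ell$ be the density of $\mathcal N(0,\ell^2I)$. The RBF kernel equals $Z\ell^d\,g_\ell*g_\ell$, where $Z$ depends only on $d$. For $\mu\in\mathcal P_2$, define

$$\rho=g_\ell*\mu,\qquad w=\nabla\rho+g_\ell*(\mu\nabla V),\qquad v=-g_\ell*w,\qquad D=\|w\|^2. \tag{2}$$

A step of size $\gamma$ sends $\mu$ to

$$\mu^+=(I+sv)\#\mu,\qquad s=Z\ell^d\gamma. \tag{3}$$

For an empirical measure this is Eq. (1), and for a density it is infinite-particle SVGD. The squared KSD is $Z\ell^dD$. Along a trajectory we write $\ell_t,\rho_t,v_t,D_t,s_t$, and we call $\tau_t=\sum_{u<t}s_u$ the *effective time*.

## 3 Approximate gradient flow with hidden entropy

This section introduces the quantity that controls the approximation error of the flow.

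### 3.1 Resolved divergence and hidden entropy

The AGF condition of Fujisawa & Futami (2025) compares the dissipation with the Fisher information, which is infinite for an empirical measure. We therefore use the form that the condition takes after the LSI has been applied:

$$D_t\ge\epsilon_tH_t-\delta_t. \tag{4}$$

For infinitely many particles, $H_t$ is the KL divergence. For finitely many, it will be the log-likelihood ratio of the whole configuration, divided by $n$ and slightly corrected.

A density can oscillate on scales far below $\ell$ while $D_t$ is almost zero. The entropy of such oscillations has to be paid for by $\delta_t$, so we need to measure it.

Let $\phi\propto e^{-\langle x\rangle}$ be a probability density, and put $\phi_r=r^{-d}\phi(\cdot/r)$. Let $\theta\in(0,1/2]$ be the constant chosen in Appendix C.1, which depends only on $d$. For $h<1$, define a probability measure on $[r_0,1]$ by

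$$\omega(\mathrm dr)=\frac{\theta\eta}{1-\eta}\,r^{-1-\theta}\,\mathrm dr,\qquad r_0=h^{1/8},\qquad \eta=r_0^\theta. \tag{5}$$

**Definition 1.** *The resolved divergence of $\mu\in\mathcal P_2$ is*

$$G(\mu)=\int S(\phi_r*\mu)\,\omega(\mathrm dr)+\int V\,\mathrm d\mu. \tag{6}$$

*Let $(\nu_t)$ evolve by Eq. (3), and let $0\le\zeta\le1/2$. A real sequence $(H_t)$ is a $\zeta$-descent sequence for $(\nu_t)$ if*

$$H_{t+1}\le H_t-(1-\zeta)s_tD_t. \tag{7}$$

*Its hidden entropy is $B_t=H_t-G(\nu_t)$.*

The functional $G$ is finite on empirical measures. The next lemma turns Eq. (4) into a rate.

**Lemma 1.** *Let $A\ge1$, $A',E\ge0$, $s_t\le1$ and $y_t=1+\tau_t/(4A)$. Suppose that Eqs. (4) and (7) hold for $t<T$ with*

$$\epsilon_t=\frac1{Ay_t},\qquad \delta_t=\epsilon_t\,(A'y_t^{-\alpha}+E).$$

*Then $H_T\le E+A''y_T^{-\alpha}$, where $A''=\max(H_0,2A')$.*

*Proof.* Put $x=s_t/(4Ay_t)\le1/4$, so that $y_{t+1}=(1+x)y_t$. The hypotheses give

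$$H_{t+1}-E\le(1-2x)(H_t-E)+2xA'y_t^{-\alpha}.$$

If $H_t-E\le A''y_t^{-\alpha}$, the right-hand side is at most $A''(1-x)y_t^{-\alpha}\le A''y_{t+1}^{-\alpha}$. The claim follows by induction. $\square$

### 3.2 Relation to existing analyses

As $\ell\to0$, Eq. (3) formally becomes $\partial_\tau\rho=\mathrm{div}(\rho(\nabla\rho+\rho\nabla V))$. Lu et al. (2019) identified this limit. Carrillo et al. (2026) justified it for the mean-field flow, in a weak topology and on bounded time intervals. Like them, we obtain a bound on $\nabla\rho$ from the dissipation. We do not pass to the limit or use any regularity of the limiting equation.

The principle that a lower bound on dissipation forces convergence of the energy is due to Sandier & Serfaty (2004). Our control of $B_t$ is a quantitative statement of this kind. Its one-scale estimate is in the spirit of the commutator argument of Constantin et al. (1994). Gaining a small power by summing over scales is related to hole filling (Widman, 1971).

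The use of the joint density of the particles comes from Banerjee et al. (2025); see also Z. Liu et al. (2027). We need a pathwise form of their computation that allows the bandwidth to depend on the configuration.

## 4 Application to Stein variational gradient descent

We first state the main results and then outline the proofs, which are given in full in Appendices B and C.

### 4.1 Last-iterate bounds in KL divergence

Fix any $M_0>\int(\log_+\mu_0+|x|^q)\,\mathrm d\mu_0$, and let

$$\mathcal A=\Big\{\frac1n\sum_{i=1}^n\big(\log_+\mu_0(X_0^i)+|X_0^i|^q\big)\le M_0\Big\}. \tag{8}$$

By the law of large numbers, $\mathbb P(\mathcal A)\to1$. For a constant $M\ge1$, define a set of configurations by

$$\mathcal S=\begin{cases}\{\mathrm{mom}<1/\bar\gamma\}&\text{under the fixed rule},\\ \{\mathrm{mom}<M,\ \mathrm{med}>1/M\}&\text{under the median rule}.\end{cases}$$

Let $\mathcal E=\mathcal A\cap\{X_t\in\mathcal S\text{ for all }t<T\}$, and let $P_T$ be the law of $X_T$ given $\mathcal E$. Equivalently, $P_T$ is the output law when a run is restarted whenever $\mathcal E$ fails.

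**Theorem 1.** *Under Assumptions 1–3, there are $\kappa\in(0,\alpha]$, depending only on $d$ and $q$, and problem-dependent constants $M,C,c$ such that the following holds for both bandwidth rules. If*

$$n\ge1/c,\qquad h\le c,\qquad\bar\gamma\le ch,\qquad\Gamma\le cnh,\qquad T\le e^{n/2}, \tag{9}$$

*then $\mathbb P(\mathcal E^c)\le\mathbb P(\mathcal A^c)+e^{-n/2}$ and*

$$\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})\le\Delta:=C\Big[(h^{d/2}\Gamma)^{-\alpha}+h^\kappa+\frac{\bar\gamma}h+\frac{\Gamma}{nh}\Big]. \tag{10}$$

*Under the fixed rule, if also $\bar\gamma\Gamma\le c$, then $\mathcal E=\mathcal A$.*

The four terms come from the finite running time, the bandwidth, the time discretization and the number of particles, respectively.

**Remark 1.** The law $P_T$ is exchangeable, and KL divergence from a product measure is superadditive. Hence one particle has divergence at most $\Delta$ from $\pi$, and any $m$ particles have divergence at most $2m\Delta$ from $\pi^{\otimes m}$. Pinsker's inequality then gives, with no conditioning,

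$$\mathrm{TV}\big(\mathrm{Law}(X_T^1,\dots,X_T^m),\pi^{\otimes m}\big)\le\sqrt{m\Delta}+\mathbb P(\mathcal E^c).$$

**Theorem 2.** *Under Assumptions 1–3, let $(\mu_t)$ be infinite-particle SVGD with a fixed bandwidth $h\le c$ and with $\bar\gamma\le ch$. For every $T\ge1$,*

$$\mathrm{KL}(\mu_T|\pi)\le C\Big[(h^{d/2}\Gamma)^{-\alpha}+h^\kappa+\frac{\bar\gamma}h\Big]. \tag{11}$$

For example, given a large budget $T$, the choices $h=T^{-2/(d+6)}$ and $\gamma_t=h^2$ yield $\mathrm{KL}(\mu_T|\pi)\le CT^{-2\kappa/(d+6)}$.

### 4.2 Averaging over scales and the AGF parameters

In Lemmas 2–4, $\mu\in\mathcal P_2$ and $R\ge1$ are arbitrary. In these lemmas and in Proposition 1 we suppose that Assumptions 1 and 2 hold, that $h\le c$ and $\gamma\le h$, and that

$$\frac{\sqrt h}{2M}\le\ell\le\sqrt{2Mh}.$$

To measure tails, put $\mathcal V=V-\min V+1$ and

$$W_R=\mathcal V\,\Big(\frac{\mathcal V}{R^2+\mathcal V}\Big)^p. \tag{12}$$

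This weight is comparable to $\langle x\rangle^2$ for $|x|\ge R$ and is of order $R^{-2p}$ near the origin.

The main estimate says that $G$ falls no faster than $D$, up to small errors.

**Lemma 2.**

$$G(\mu^+)\ge G(\mu)-sD-Cs\Big[\eta R(1+D)+(1+D)^{1/2}\Big(\int W_R\rho^2\Big)^{1/2}\Big]. \tag{13}$$

The coefficient of $sD$ is exactly one, so this term cancels against Eq. (7) in the increment of $B_t$. Our estimate at a single scale $r$ does not have this property, because it loses a multiple of the dissipation at frequencies near $1/r$. However, the dissipation at any given frequency is unused at all much coarser scales. When $\theta$ is small, $\omega$ puts enough weight on those scales to cover the loss.

The next two lemmas control the tails and bound $G$ by the dissipation. The second is a weak LSI in the spirit of Cattiaux et al. (2007).

**Lemma 3.**

$$\int W_R\,\mathrm d\mu^++cs\int W_R\rho^2\le\int W_R\,\mathrm d\mu+CsR^{-2p}\|\rho\|^2+C\gamma sD. \tag{14}$$

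**Lemma 4.** *There is a problem-dependent constant $A\ge1$ such that*

$$G(\mu)\le A\Big[R^p(D+\eta)+R^{2-q}+\int W_R\,\mathrm d\mu\Big]. \tag{15}$$

Together these lemmas give Eq. (4) with $\epsilon_t$ of order $1/(1+\tau_t)$, up to an effective time that is a negative power of $h$. Lemma 1 then yields a deterministic bound.

**Proposition 1.** *Let $(\nu_t)$ evolve by Eq. (3) with $\int|x|^q\,\mathrm d\nu_0\le M_0$. Let $(H_t)$ be a $\zeta$-descent sequence with $H_0\le C_0$, where $C_0>0$. Then*

$$H_T\le(B_0)_++C\big[(h^{d/2}\Gamma)^{-\alpha}+h^\kappa+\zeta\big],\qquad\kappa=\frac{\alpha\theta(q-2)}{16q}, \tag{16}$$

*where $C$ may depend on $C_0$.*

It remains to find a descent sequence for the particles. Let $\mathcal E_t=\mathcal A\cap\{X_u\in\mathcal S\text{ for all }u<t\}$, and let $\nu_t$ be the empirical measure of $X_t$.

**Lemma 5.** *Under Assumptions 1–3, let $h\le c$ and $\bar\gamma\le ch$. The measure $\mathbb P(\mathcal E_t,\,X_t\in\cdot)$ has a density $\mathsf p_t$. On $\mathcal E_t$, put $\mathcal L_t=\frac1n\log(\mathsf p_t/\pi^{\otimes n})(X_t)$. Almost surely on $\mathcal E_{t+1}$,*

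$$\mathcal L_{t+1}\le\mathcal L_t-\Big(1-\frac{C\bar\gamma}h\Big)s_tD_t+\frac{C\gamma_t}{nh}. \tag{17}$$

Theorem 1 follows by applying Proposition 1 to each realization and taking expectations. The particles are never compared with a mean-field trajectory, so no factor exponential in time appears.

## 5 Choosing the bandwidth and the number of particles

With a tuned bandwidth, SVGD has polynomial complexity in KL divergence in every fixed dimension.

**Corollary 1.** *Under Assumptions 1 and 2, let $\mu_0$ be bounded and compactly supported, with $\sqrt{\mu_0}\in H^1$. Run Eq. (1) under the fixed rule with*

$$h=n^{-2/(d+6)},\qquad\gamma_t=h^{d/2+2},\qquad T=\lceil h^{-d-3}\rceil.$$

*There is $\kappa'>0$, depending only on $d$, such that for all large $n$ we have $T\le n^2$ and*

$$\mathrm{KL}\big(\mathrm{Law}(X_T^1)\,|\,\pi\big)\le\frac1n\mathrm{KL}\big(\mathrm{Law}(X_T)\,|\,\pi^{\otimes n}\big)\le Cn^{-\kappa'}.$$

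*Proof.* Take $q=4$, and take $M_0$ so large that $\mathbb P(\mathcal A)=1$. We have $h^{d/2}\Gamma\ge1/h$, while $\bar\gamma/h$, $\Gamma/(nh)$ and $\bar\gamma\Gamma$ are at most $2h$. Theorem 1 applies with $\mathbb P(\mathcal E)=1$ and gives $\kappa'=2\kappa/(d+6)$. $\square$

For the median trick we can locate the time scale exactly.

**Corollary 2.** *Under Assumptions 1–3, run Eq. (1) with $h_t=\mathrm{med}(X_t)^2/\log n$. Let the schedule depend on $n$ so that $\bar\gamma=o(1/\log n)$, $\Gamma=o(n/\log n)$ and $T\le e^{n/2}$. Then $\mathbb P(\mathcal E)\to1$, and the following hold.*

1. *If $\Gamma/(\log n)^{d/2}\to\infty$, then $\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})\to0$. For each fixed $m$, the unconditioned law of $m$ particles tends to $\pi^{\otimes m}$ in total variation.*
2. *If $\Gamma/(\log n)^{d/2}\to0$, then $X_T^1$ converges in law to $\mu_0$, and $\liminf_n\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})\ge\mathrm{KL}(\mu_0|\pi)$.*

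The claim on $\mathcal E$ and part 1 follow from Theorem 1 and Remark 1. Part 2 is proved in Appendix D. For an explicit rate, take $\bar\gamma\le(\log n)^{-2}$ and $(\log n)^{d/2+1}\le\Gamma\le n/(\log n)^2$. Then $\Delta\le C(\log n)^{-\kappa}$.

Corollary 2 gives an asymptotic mechanism for the trade-off reported by Fujisawa & Futami (2025). Adding particles shrinks the median bandwidth. This drives our bound on the bias to zero, and it also slows the dynamics by the factor $(\log n)^{d/2}$.

## 6 Limitation & Conclusion

For smooth log-Sobolev targets and suitable bandwidths and step sizes, the last iterate of finite-particle SVGD with the RBF kernel becomes close to the target in KL divergence per particle. The proof needs no information about the eigenvalues of the kernel operator, because the hidden entropy is almost nonincreasing on the relevant time scale.

The result has several limitations.

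- The exponent $\kappa$ is small and has not been optimized. Both $\kappa$ and the constants depend on $d$, so we say nothing about dimensions that grow with $n$.
- We do not determine whether infinite-particle SVGD converges exactly in KL divergence at a fixed RBF bandwidth. Theorem 2 only bounds the limit.
- The particle bound is informative for $\Gamma\ll nh$, and we do not know whether this restriction is sharp.
- Under the median rule the KL bound is conditional on $\mathcal E$. The unconditional conclusion there is in total variation.
- Adaptive step sizes such as AdaGrad are not covered.

## A Discussion regarding the assumptions

Assumptions 1 and 2 are the conditions that Fujisawa & Futami (2025) place on the target. They allow multimodal targets, such as bounded $C^2$ perturbations of a Gaussian potential with bounded Hessian. Finite initial Fisher information is also needed in their definition of an AGF. The moment condition in Assumption 3 is additional. Every nondegenerate Gaussian initialization satisfies Assumption 3 for all $q$, so $\alpha$ can then be taken arbitrarily close to one.

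Under the three assumptions, the LSI shows that $\mathrm{KL}(\mu_0|\pi)<\infty$. Hence $\log\mu_0\in L^1(\mu_0)$, and $M_0$ is well defined.

We use two published inequalities, in which $\mathcal W_2$ is the 2-Wasserstein distance.

- *Talagrand's inequality.* Under Assumptions 1 and 2, $\mathcal W_2^2(\mu,\pi)\le C\,\mathrm{KL}(\mu|\pi)$ for all $\mu\in\mathcal P_2$ (Otto & Villani, 2000).
- *The HWI inequality for Lebesgue measure.* For densities $\mu,\nu\in\mathcal P_2$ with $\sqrt\mu\in H^1$, we have $S(\mu)-S(\nu)\le2\|\nabla\sqrt\mu\|\,\mathcal W_2(\mu,\nu)$ (Otto & Villani, 2000; Ambrosio et al., 2005, Chapters 9–10).

## B Preliminary estimates

We take $h$ small enough that $\ell\le r_0\le1$, $\eta\le1/2$ and $s\le1$. Eq. (5) gives

$$\ell r_0^{-2}\le C\eta,\qquad hr_0^{-2}\le\eta,\qquad h\le\eta^2,\qquad\int r\,\omega(\mathrm dr)\le2\eta.$$

We use these relations without further comment.

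### B.1 Growth of the potential

Assumption 1 gives $|\nabla V|\le C\langle x\rangle$. For $\nu=\mathcal N(x,I)$ it also gives

$$\mathrm{KL}(\nu|\pi)=V(x)+O(1),\qquad\int|\nabla\log(\nu/\pi)|^2\,\mathrm d\nu\le C(1+|\nabla V(x)|^2).$$

Talagrand's inequality and the LSI then yield $c|x|^2-C\le V(x)\le C(1+|\nabla V(x)|^2)$. Thus $\min V$ exists, and

$$\mathcal V\asymp\langle x\rangle^2\asymp1+|\nabla V|^2. \tag{18}$$

### B.2 Gaussian smoothing

By Minkowski's inequality, $\langle x\rangle\rho$, $\nabla\rho$ and $w$ belong to $L^2$. This justifies the integrations by parts involving $\rho$ below.

We have $|z|g_\ell(z)\le C\ell g_{2\ell}(z)$ and $\|g_{2\ell}*\mu\|\le\|\rho\|$. Hence every Lipschitz vector field $F$ satisfies

$$\|g_\ell*(\mu F)-\rho F\|\le C\ell\,\mathrm{Lip}(F)\,\|\rho\|. \tag{19}$$

Fubini's theorem gives

$$-\int F\cdot v\,\mathrm d\mu=(w,g_\ell*(\mu F)),\qquad\int\mathrm{div}\,v\,\mathrm d\mu=(w,\nabla\rho),\qquad\int(\mathrm{div}\,v-\nabla V\cdot v)\,\mathrm d\mu=D. \tag{20}$$

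Integration by parts gives

$$\|\nabla\rho+\rho\nabla V\|^2=\|\nabla\rho\|^2+\|\rho\nabla V\|^2-\int\rho^2\Delta V.$$

With Eq. (19), this shows that $\|\nabla\rho\|^2\le2D+C\|\rho\|^2$. Since $\int\rho=1$, splitting into low and high frequencies gives $\|\rho\|^2\le\iota\|\nabla\rho\|^2+C_\iota$ for every $\iota>0$. Therefore

$$\|\rho\|^2+\|\nabla\rho\|^2\le C(1+D),\qquad\|\rho\|^2\le\iota D+C_\iota\quad\text{for every }\iota>0. \tag{21}$$

Finally, the Cauchy–Schwarz inequality in $v=-g_\ell*w$ gives

$$s^2\|v\|_\infty^2\le C\gamma\,sD,\qquad s^2\|\nabla v\|_\infty^2\le C\frac\gamma h\,sD. \tag{22}$$

### B.3 The mollified entropy

For $\nu\in\mathcal P_2$, put

$$\psi_r[\nu]=\phi_r*\log(\phi_r*\nu),\qquad\psi[\nu]=\int\psi_r[\nu]\,\omega(\mathrm dr).$$

Since $|\nabla\phi|\le\phi$ and $|\nabla^2\phi|\le C\phi$,

$$|\nabla\log(\phi_r*\nu)|\le r^{-1},\qquad|\nabla^2\log(\phi_r*\nu)|\le Cr^{-2}, \tag{23}$$

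with $C$ depending only on $d$. The same bounds hold for $\psi_r[\nu]$. The inequality $\mathrm{KL}(\phi_r*\nu'|\phi_r*\nu)\ge0$ reads

$$S(\phi_r*\nu')\ge\int\psi_r[\nu]\,\mathrm d\nu',\qquad\text{with equality if }\nu'=\nu. \tag{24}$$

From $\|\rho(\cdot-z)-\rho\|\le|z|\,\|\nabla\rho\|$ we get

$$\|\rho(\cdot-z)-\phi_r*\rho\|\le C(|z|+r)\|\nabla\rho\|. \tag{25}$$

Since $\mathcal W_2(\mu_0,\phi_r*\mu_0)\le Cr$, the HWI inequality gives

$$\mathrm{KL}(\mu_0|\pi)-G(\mu_0)=\int\big(S(\mu_0)-S(\phi_r*\mu_0)\big)\,\omega(\mathrm dr)\le C\eta. \tag{26}$$

## C Proofs of the results in Section 4

### C.1 Proof of Lemma 2

**Step 1: reduction to a local expression.** Eq. (24), Taylor's formula and Eqs. (22)–(23) give

$$G(\mu^+)-G(\mu)\ge s\int\nabla(\psi[\mu]+V)\cdot v\,\mathrm d\mu-C\eta sD. \tag{27}$$

Fix $r\in[r_0,1]$. By Eq. (20),

$$-\int\nabla(\psi_r[\mu]+V)\cdot v\,\mathrm d\mu=D+\big(w,\ g_\ell*(\mu\nabla\psi_r[\mu])-\nabla\rho\big).$$

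Put $f=\phi_r*\rho$ and $b_r=\rho\nabla\psi_r[\rho]-\nabla\rho$. We have

$$\rho(x)\nabla\psi_r[\rho](x)=\phi_r*\nabla f(x)+\int\phi_r(z)\big(\rho(x)-f(x-z)\big)\nabla\log f(x-z)\,\mathrm dz.$$

Eqs. (23) and (25) therefore imply

$$\|b_r\|\le C\|\nabla\rho\|. \tag{28}$$

Let $f^0=\phi_r*\mu$, so that $f=g_\ell*f^0$. Then $\nabla\log f(x)$ is the average of $\nabla\log f^0(x-z)$ with weight proportional to $g_\ell(z)f^0(x-z)$. By Eq. (23), the ratio $f^0(x-z)/f^0(x)$ lies between $e^{-|z|/r}$ and $e^{|z|/r}$. As $\ell\le r$, the average of $|z|$ under this weight is at most $C\ell$. The Hessian bound in Eq. (23) now gives $|\nabla\log f-\nabla\log f^0|\le C\ell r^{-2}$. Together with Eq. (19), this yields

$$\|g_\ell*(\mu\nabla\psi_r[\mu])-\rho\nabla\psi_r[\rho]\|\le C\ell r^{-2}\|\rho\|.$$

Also $\|w-\nabla\rho-\rho\nabla V\|\le C\ell\|\rho\|$. Using Eqs. (21) and (28), we conclude that

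$$-\int\nabla(\psi_r[\mu]+V)\cdot v\,\mathrm d\mu\le D+(\nabla\rho,b_r)+(\rho\nabla V,b_r)+C\eta(1+D). \tag{29}$$

**Step 2: the repulsion term at one scale.** In this step and the next, constants depend only on $d$. Define the local variance

$$\sigma(x)=\phi_r*(\rho^2)(x)-f(x)^2=\int\phi_r(z)\big(\rho(x-z)-f(x)\big)^2\,\mathrm dz.$$

Integration by parts gives

$$(\nabla\rho,\rho\nabla\psi_r[\rho])=-\frac12\int(f^2+\sigma)\Delta\log f=\|\nabla f\|^2-\frac12\int\sigma\,\Delta\log f. \tag{30}$$

Let $\hat\rho$ be the unitary Fourier transform of $\rho$, and set

$$Q_r=r^{-2}\int\min(r|\xi|,1)^4\,|\hat\rho(\xi)|^2\,\mathrm d\xi.$$

We claim that $\int\sigma|\Delta\log f|\le CQ_r$.

The radial function $\Phi(\xi)=\int e^{-iz\cdot\xi}\phi(z)\,\mathrm dz$ satisfies

$$|\Phi|\le1,\qquad|1-\Phi(\xi)|\le C|\xi|^2,\qquad|\Phi(\xi)|\le C|\xi|^{-2}.$$

In particular, $r^2\|\Delta f\|^2\le CQ_r$. We have $\sigma\le2\sigma_1+Cr^2|\nabla f|^2$, where

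$$\sigma_1(x)=\int\phi_r(z)\big(\rho(x-z)-f(x)+z\cdot\nabla f(x)\big)^2\,\mathrm dz.$$

By Plancherel's theorem,

$$\int\sigma_1=\int|\hat\rho(\xi)|^2\int\phi_r(z)\,\big|e^{-iz\cdot\xi}-\Phi(r\xi)(1-iz\cdot\xi)\big|^2\,\mathrm dz\,\mathrm d\xi.$$

For $r|\xi|\le1$, Taylor's formula bounds the inner integral by $C(r|\xi|)^4$. For $r|\xi|\ge1$, the decay of $\Phi$ bounds it by $C$. Hence Eq. (23) gives $\int\sigma_1|\Delta\log f|\le CQ_r$.

For the remaining part we use a classical integration by parts (cf. Lions & Villani, 1995). Put $N=\int|\nabla f|^4/f^2$. By Eq. (23), the field $|\nabla f|^2\nabla f/f$ and its derivatives are bounded by an $r$-dependent multiple of $f^2\in L^1$, and $N<\infty$. The divergence of this field integrates to zero, so

$$N=\int\frac{|\nabla f|^2\Delta f+2\nabla f\cdot\nabla^2f\,\nabla f}{f}\le3N^{1/2}\|\Delta f\|,$$

where we used $\|\nabla^2f\|=\|\Delta f\|$. It follows that

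$$r^2\int|\nabla f|^2|\Delta\log f|\le r^2\big(N^{1/2}\|\Delta f\|+N\big)\le12r^2\|\Delta f\|^2\le CQ_r.$$

This proves the claim. Subtract $\|\nabla\rho\|^2$ from Eq. (30) and use the bounds on $\Phi$ once more. For a constant $C_*=C_*(d)\ge1$, we obtain

$$(\nabla\rho,b_r)\le\int\Lambda(r|\xi|)\,|\xi|^2|\hat\rho(\xi)|^2\,\mathrm d\xi,\qquad\Lambda(y)=C_*\min(y^2,y^{-2})-\mathbf 1_{\{y\ge1\}}. \tag{31}$$

**Step 3: averaging over scales.** Choose $\theta=1/(2C_*)$. Then

$$\int_{y_0}^\infty\Lambda(y)\,y^{-1-\theta}\,\mathrm dy\le0\qquad\text{for every }y_0>0.$$

Indeed, the integral is at most $2C_*-1/\theta$ when $y_0\le1$, and at most $y_0^{-\theta}(C_*/2-1/\theta)$ when $y_0\ge1$. Apply this with $y_0=r_0|\xi|$ and use $\Lambda\ge-1$. For $\xi\ne0$,

$$\int_{r_0}^1\Lambda(r|\xi|)\,r^{-1-\theta}\,\mathrm dr\le-\int_1^\infty\Lambda(r|\xi|)\,r^{-1-\theta}\,\mathrm dr\le\frac1\theta.$$

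Eqs. (5) and (31) now give

$$\int(\nabla\rho,b_r)\,\omega(\mathrm dr)\le2\eta\|\nabla\rho\|^2. \tag{32}$$

**Step 4: the drift term.** Let $U=\chi(\cdot/R)\nabla V$, where $\chi$ is a fixed smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Then $|U|\le CR$ and $\mathrm{Lip}(U)\le C$. By Eq. (18), $|\nabla V-U|^2\le CW_R$. Eq. (28) thus gives

$$(\rho(\nabla V-U),b_r)\le C\|\nabla\rho\|\Big(\int W_R\rho^2\Big)^{1/2}. \tag{33}$$

For the other part, write $\phi_r*(\rho^2U)=(f^2+\sigma)U+e$. The error satisfies

$$|e(x)|\le C\int\phi_r(z)|z|\,\rho(x-z)^2\,\mathrm dz\le Crf(x)^2+C\int\phi_r(z)|z|\big(\rho(x-z)-f(x)\big)^2\,\mathrm dz.$$

Integrating by parts twice,

$$(\rho U,b_r)=\int\nabla\log f\cdot\phi_r*(\rho^2U)+\frac12\int\rho^2\,\mathrm{div}\,U=\frac12\int(\rho^2-f^2)\,\mathrm{div}\,U+\int\nabla\log f\cdot(\sigma U+e).$$

By Eqs. (23) and (25), the first term on the right is at most $Cr\|\rho\|\|\nabla\rho\|$. The term containing $\sigma$ is at most $CRr\|\nabla\rho\|^2$. The term containing $e$ is at most $Cr\|\rho\|\|\nabla\rho\|+Cr^2\|\nabla\rho\|^2$. With Eq. (21), this gives

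$$\int(\rho U,b_r)\,\omega(\mathrm dr)\le C\eta R(1+D). \tag{34}$$

Integrate Eq. (29) against $\omega$, insert Eqs. (32)–(34) and (21), and substitute the result into Eq. (27). $\square$

### C.2 Proof of Lemma 3

Write $W=W_R=F(\mathcal V)$ with $F(u)=u^{p+1}(R^2+u)^{-p}$, and put $a=W/\mathcal V\le1$. Uniformly in $R$,

$$F(u)/u\le F'(u)\le(p+1)F(u)/u,\qquad|F''(u)|\le CF(u)/u^2.$$

Together with Eq. (18), these bounds imply

$$|\nabla^2W|\le Ca,\qquad a(y)\le C\langle x-y\rangle^{2p}a(x),\qquad W\big(\tfrac{x+y}2\big)\le C\big(W(x)+W(y)\big).$$

They also give $W(y)\le C\langle x-y\rangle^{2p+2}W(x)$, and hence $g_{\ell'}*W\le CW$ for $\ell'\le1$.

Let $K=g_\ell*g_\ell$. Below, $K$ is evaluated at $x-y$ and double integrals are taken against $\mu\otimes\mu$. Since $\nabla K$ is odd,

$$\int\nabla W\cdot v\,\mathrm d\mu=-\iint F'(\mathcal V(x))\,\nabla V(x)\cdot\nabla V(y)\,K-\frac12\iint\big(\nabla W(x)-\nabla W(y)\big)\cdot\nabla K.$$

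For the first term we use

$$\nabla V(x)\cdot\nabla V(y)\ge\tfrac12|\nabla V(x)|^2-\tfrac{L^2}2|x-y|^2\ge c\mathcal V(x)-C\langle x-y\rangle^2.$$

For the second we use $|\nabla W(x)-\nabla W(y)|\le Ca(x)\langle x-y\rangle^{2p}|x-y|$. Moreover, $a(x)\le C\langle x-y\rangle^p\sqrt{a(x)a(y)}$, and $K$ times any fixed polynomial in $|x-y|/\ell$ is at most $Cg_{2\ell}(x-y)$. Therefore

$$\int\nabla W\cdot v\,\mathrm d\mu\le-c\iint W(x)K+C\iint\sqrt{a(x)a(y)}\,g_{2\ell}(x-y).$$

The last double integral equals $\|g_{\sqrt2\ell}*(\sqrt a\,\mu)\|^2$, which is at most

$$\|g_\ell*(\sqrt a\,\mu)\|^2=\iint\sqrt{a(x)a(y)}\,K\le\iint a(x)K.$$

Now $Ca-\frac c2W=a\,(C-\frac c2\mathcal V)\le C'R^{-2p}$, and $\iint K=\|\rho\|^2$. The formula for a product of two Gaussians gives

$$\int W\rho^2=\iint(g_{\ell/\sqrt2}*W)\big(\tfrac{x+y}2\big)\,K\le C\iint W(x)K.$$

Combining these estimates,

$$\int\nabla W\cdot v\,\mathrm d\mu\le-c\int W\rho^2+CR^{-2p}\|\rho\|^2.$$

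Taylor's formula, the bound $|\nabla^2W|\le C$ and Eq. (22) complete the proof. $\square$

### C.3 Proof of Lemma 4

Eqs. (23)–(24) and the convexity of $S$ give

$$S(\phi_r*\mu)\le\int\psi_r[\mu]\,\rho+C\ell^2r^{-2}\le S(\phi_r*\rho)+C\eta\le S(\rho)+C\eta.$$

Also $\int V\,\mathrm d\mu\le\int V\rho+C\ell^2$. Hence $G(\mu)\le\mathrm{KL}(\rho|\pi)+C\eta$.

Put $\lambda=R^{-p}$ and $u=\lambda/(\rho+\lambda)$. Split $\rho$ into $\rho_1=(1-u)\rho$ and $\rho_2=u\rho$, with masses $z_1$ and $z_2$. Then $\rho_1\le\rho^2/\lambda$ and $\rho_2\le\min(\rho,\lambda)$. By convexity,

$$\mathrm{KL}(\rho|\pi)\le z_1\mathrm{KL}(\rho_1/z_1|\pi)+z_2\mathrm{KL}(\rho_2/z_2|\pi).$$

We have $\nabla\log\rho_1+\nabla V=(1+u)(\nabla\log\rho+\nabla V)-u\nabla V$. The LSI therefore bounds the first term by

$$C\lambda^{-1}\|\nabla\rho+\rho\nabla V\|^2+C\int\rho_2|\nabla V|^2.$$

The second term is at most $z_2\log(\lambda/z_2)+\int\rho_2V\le\lambda+C\int\rho_2\langle x\rangle^2$.

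By Eqs. (19) and (21), $\|\nabla\rho+\rho\nabla V\|^2\le C(D+h)$. Splitting the remaining integral at $|x|=R$ gives

$$\int\rho_2\langle x\rangle^2\le C\lambda R^{d+2}+C\int W_R\,\rho\le CR^{2-q}+C\int W_R\,\mathrm d\mu.$$

Since $\lambda\le R^{2-q}$ and $h\le\eta$, Eq. (15) follows. $\square$

### C.4 Proof of Proposition 1

We may assume $H_T>0$. Eq. (7) then gives $\sum_{t<T}s_tD_t\le2C_0$.

**Tails.** Since $W_R\le\mathcal V\,(\mathcal V/R^2)^{(q-2)/2}$, we have $\int W_R\,\mathrm d\nu_0\le CR^{2-q}$. Summing Lemma 3 and using Eq. (21), we obtain for all $t\le T$ and $R\ge1$

$$\int W_R\,\mathrm d\nu_t+\sum_{u<t}s_u\int W_R\rho_u^2\le C\big[R^{2-q}+R^{-2p}(1+\tau_t)+h\big]. \tag{35}$$

**Hidden entropy.** Put $R_*=\eta^{-2/q}$ and $\beta=\eta^{(q-2)/(2q)}$. These choices satisfy

$$\eta R_*=R_*^{1-q/2}=\beta^2,\qquad\beta^{-1}\le R_*^p,\qquad\eta\le\beta^2,\qquad h\le\beta^4,\qquad\beta^\alpha=h^\kappa.$$

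Consider any $t\le T$ with $\tau_t\le1/\beta$. For $R=R_*$, the right-hand side of Eq. (35) is at most $C\beta^4$. Moreover, $\sum_{u<t}s_u(1+D_u)\le C/\beta$.

Subtract Eq. (13), with $R=R_*$, from Eq. (7), and sum over the first $t$ steps. The leading terms $s_uD_u$ cancel, and the Cauchy–Schwarz inequality gives

$$B_t\le B_0+2C_0\zeta+C\beta^2\beta^{-1}+C\beta^{-1/2}\beta^2\le B_0+C(\zeta+\beta). \tag{36}$$

**The AGF inequality.** For the same $t$, apply Lemma 4 with $R^p=y_t=1+\tau_t/(4A)$. Then

$$R^{2-q}=y_t^{-\alpha},\qquad R^{-2p}(1+\tau_t)\le4Ay_t^{-\alpha},\qquad y_t\eta\le2\beta.$$

Eqs. (35) and (36) yield

$$H_t=G(\nu_t)+B_t\le Ay_tD_t+A'y_t^{-\alpha}+E,\qquad E=(B_0)_++C(\zeta+\beta),$$

with a problem-dependent constant $A'$. This is Eq. (4) with the parameters of Lemma 1.

Let $t_*$ be the first $t\le T$ with $\tau_t>1/\beta$, or $t_*=T$ if there is none. Apply Lemma 1 up to time $t_*$. Since $H_t$ is nonincreasing,

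$$H_T\le H_{t_*}\le E+C\min(\tau_T,1/\beta)^{-\alpha}.$$

Finally, $\tau_T\ge ch^{d/2}\Gamma$ and $\beta\le\beta^\alpha=h^\kappa$. $\square$

### C.5 Proof of Lemma 5

**The update is injective.** Under the fixed rule, let $\mathcal C=\mathcal S$ and $\ell(x)=\sqrt h/2$. Under the median rule, let

$$\mathcal C=\{\mathrm{mom}<M\},\qquad\ell(x)=\tfrac12\sqrt h\,\max(\mathrm{med}(x),1/M).$$

In both cases $\mathcal C$ is open and convex. If $c$ is small, then $\mathrm{mom}<1/\bar\gamma$ on $\mathcal C$.

The mean squared pairwise distance is at most $4\,\mathrm{mom}$, so $\mathrm{med}^2\le8\,\mathrm{mom}$. Thus $\ell(x)$ lies in the range assumed in Section 4.2. Equip configurations with the norm $\max_i|x^i|$. The median is $2$-Lipschitz for this norm, so $\ell(\cdot)$ is $\sqrt h$-Lipschitz.

Write $\gamma=\gamma_t$ and define on $\mathcal C$

$$\Psi(x)^i=x^i+\frac\gamma n\sum_j\Xi_{\ell(x)}(x^i,x^j),\qquad\Xi_\ell(y,z)=e^{-|y-z|^2/(4\ell^2)}\Big(\frac{y-z}{2\ell^2}-\nabla V(z)\Big).$$

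On $\mathcal S$ this is the update in Eq. (1). Direct differentiation gives

$$|\nabla_y\Xi_\ell|+|\nabla_z\Xi_\ell|+|\partial_\ell\Xi_\ell|\le C(\ell^{-2}+\ell^{-1}\langle z\rangle),\qquad\nabla_z\Xi_\ell(y,y)=-\frac{I}{2\ell^2}-\nabla^2V(y). \tag{37}$$

The map $\Psi$ is locally Lipschitz, and almost everywhere its Jacobian is $I+J+J'$. Here $J$ is the derivative at frozen $\ell$. With $v$ computed from the empirical measure $\nu$ of $x$, its blocks are

$$J_{ij}=\mathbf 1_{\{i=j\}}\,s\nabla v(x^i)+\frac\gamma n\nabla_z\Xi_\ell(x^i,x^j).$$

The matrix $J'$ comes from differentiating $\ell(x)$. It has rank at most one and vanishes under the fixed rule.

By Eq. (37), the operator norms of $J$ and $J'$ for the maximum norm are at most $C\sqrt{\bar\gamma/h}$ and $C\gamma/\sqrt h$, respectively. Both are at most $1/8$ if $c$ is small. As $\mathcal C$ is convex, $\Psi-I$ is $1/4$-Lipschitz there, and $\Psi$ is bi-Lipschitz onto its image.

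**The determinant.** For a complex number with $|\lambda|\le1/2$, we have $\log|1+\lambda|\ge\mathrm{Re}\,\lambda-|\lambda|^2$. The squared moduli of the eigenvalues of $J$ sum to at most $|J|^2$. Hence

$$\log\det(I+J)\ge\mathrm{Tr}\,J-|J|^2.$$

Adding $J'$ multiplies the determinant by $1+\lambda'$, where $\lambda'$ is the only possibly nonzero eigenvalue of $(I+J)^{-1}J'$. It satisfies $|\lambda'|\le\min(1/4,\,C\gamma/\sqrt h)$.

Eqs. (22) and (37) give

$$\mathrm{Tr}\,J\ge ns\int\mathrm{div}\,v\,\mathrm d\nu-\frac{C\gamma}h,\qquad|J|^2\le Cn\frac\gamma hsD+C\gamma^2\Big(\frac1{h^2}+\frac1{h\bar\gamma}\Big).$$

Therefore

$$\frac1n\log\det\nabla\Psi\ge s\int\mathrm{div}\,v\,\mathrm d\nu-C\frac\gamma hsD-\frac{C\gamma}{nh}. \tag{38}$$

**The density.** The density $\mathsf p_0$ is the restriction of $\mu_0^{\otimes n}$ to the set in Eq. (8). Suppose that $\mathsf p_t$ exists. The change of variables formula for bi-Lipschitz maps shows that $\mathsf p_{t+1}$ exists and that

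$$\mathsf p_{t+1}(\Psi(x))=\frac{\mathsf p_t(x)}{\det\nabla\Psi(x)}\qquad\text{for almost every }x\in\mathcal S.$$

Thus, almost surely on $\mathcal E_{t+1}$,

$$\mathcal L_{t+1}-\mathcal L_t=-\frac1n\log\det\nabla\Psi(X_t)+\int V\,\mathrm d(\nu_{t+1}-\nu_t).$$

By Assumption 1 and Eq. (22), the last integral is at most $s_t\int\nabla V\cdot v_t\,\mathrm d\nu_t+C\gamma_ts_tD_t$. Eqs. (20) and (38) now give Eq. (17). $\square$

### C.6 Proof of Theorem 1

On $\mathcal A$ we have $\mathcal L_0\le C_0$, for a constant $C_0>0$ that does not depend on $M$. We choose $M$ next and $c$ last.

**The event $\mathcal E$.** By Eq. (18), $\pi$ is bounded and $\int e^{a|x|^2}\mathrm d\pi<\infty$ for some $a>0$. Markov's inequality gives $\pi^{\otimes n}(\mathrm{mom}\ge M)\le(Ce^{-aM})^n$.

If $\mathrm{med}\le1/M$, then some particle has at least $(n-1)/2$ others within distance $1/M$. For large $M$, this has $\pi^{\otimes n}$-probability at most $n2^n(CM^{-d})^{(n-1)/2}$. The constants in these two bounds do not depend on $M$. We can therefore fix $M$ so that, for all $n\ge2$ and $\bar\gamma\le1/M$, both rules satisfy

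$$\pi^{\otimes n}(\mathcal S^c)\le e^{-n(C_0+2)}.$$

Now take $c$ so small that the constant $C$ of Lemma 5 satisfies $\zeta:=C\bar\gamma/h\le1/2$ and $C\Gamma/(nh)\le1$. Then $\mathcal L_t\le C_0+1$ on $\mathcal E_t$, which means $\mathsf p_t\le e^{n(C_0+1)}\pi^{\otimes n}$. Hence $\mathbb P(\mathcal E_t,\,X_t\notin\mathcal S)\le e^{-n}$. Summing over $t<T$ gives

$$\mathbb P(\mathcal E^c)\le\mathbb P(\mathcal A^c)+e^{-n/2}.$$

In particular, $\mathbb P(\mathcal E)\ge1/2$ for $n\ge1/c$.

**The divergence.** On $\mathcal E$, the sequence

$$H_t=\mathcal L_t-\frac C{nh}\sum_{u<t}\gamma_u$$

is a $\zeta$-descent sequence for the empirical measures. By Eq. (24), its initial hidden entropy satisfies

$$B_0\le Y:=\frac1n\sum_{i=1}^n\big(\log\mu_0-\psi[\mu_0]\big)(X_0^i).$$

Eq. (26) gives $\mathbb EY\le C\eta$. By Jensen's inequality, $e^{\psi[\mu_0]}\le\int\phi_r*\phi_r*\mu_0\,\omega(\mathrm dr)$. It follows that $\mathbb Ee^{-nY}\le1$, so $\mathbb EY_-\le1/n$ and $\mathbb EY_+\le C\eta+1/n$.

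The law $P_T$ has density $\mathsf p_T/\mathbb P(\mathcal E)$. Proposition 1 therefore yields

$$\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})=\mathbb E[\mathcal L_T\mid\mathcal E]+\frac1n\log\frac1{\mathbb P(\mathcal E)}\le C\Big[(h^{d/2}\Gamma)^{-\alpha}+h^\kappa+\frac{\bar\gamma}h+\frac\Gamma{nh}+\frac1n\Big].$$

The term $1/n$ is at most the first term if $\Gamma\le1$, and at most the fourth otherwise. This proves Eq. (10).

**The last assertion.** Under the fixed rule, suppose that $X_t\in\mathcal S$. Minkowski's inequality in Eq. (2) gives

$$s_t\|\rho_t\|^2\le C\gamma_t,\qquad s_tD_t\le C\gamma_t\big(h^{-1}+\mathrm{mom}(X_t)\big)\le C.$$

By Lemma 3 with $R=1$, the integral of $W_1\asymp\langle x\rangle^2$ increases by at most $C\gamma_t$ in this step. Hence $\mathrm{mom}(X_t)\le C(1+\Gamma)$ on $\mathcal E_t$. This is less than $1/\bar\gamma$ when $\bar\gamma\Gamma\le c$ and $c$ is small. Induction on $t$ gives $\mathcal E=\mathcal A$. $\square$

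### C.7 Proof of Theorem 2

Let $H_t=\mathrm{KL}(\mu_t|\pi)$, and suppose that $H_t\le H_0$. Talagrand's inequality bounds the second moment of $\mu_t$ by a problem-dependent constant. Eq. (37) then gives $s_t\|\nabla v_t\|_\infty\le1/8$, so $I+s_tv_t$ is a diffeomorphism.

As in the usual descent lemma (Korba et al., 2020; Salim et al., 2022), a change of variables and Eqs. (20) and (22) give

$$H_{t+1}-H_t=\int\big[V(x+s_tv_t)-V(x)-\log\det(I+s_t\nabla v_t)\big]\,\mathrm d\mu_t\le-\Big(1-\frac{C\bar\gamma}h\Big)s_tD_t.$$

By induction, $(H_t)$ is a $\zeta$-descent sequence with $\zeta=C\bar\gamma/h\le1/2$. Eq. (26) gives $B_0\le C\eta\le Ch^\kappa$, and Proposition 1 completes the proof. $\square$

## D Proof of Corollary 2, part 2

Let $\mathcal E'=\mathcal E\cap\{\mathcal L_T>-1\}$. We have

$$\mathbb P(\mathcal E\setminus\mathcal E')=\int_{\{\mathsf p_T\le e^{-n}\pi^{\otimes n}\}}\mathsf p_T\le e^{-n},$$

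so $\mathbb P(\mathcal E')\to1$. On $\mathcal E'$, Lemma 5 gives $\sum_ts_tD_t\le2(C_0+2)$.

By Eqs. (2) and (21), for every $\iota>0$,

$$\int|v_t|\,\mathrm d\nu_t\le D_t^{1/2}\|\rho_t\|\le\iota D_t+C_\iota.$$

Therefore, on $\mathcal E'$,

$$\frac1n\sum_{i=1}^n|X_T^i-X_0^i|\le\sum_{t<T}s_t\int|v_t|\,\mathrm d\nu_t\le C\iota+C_\iota\,\frac{\Gamma}{(\log n)^{d/2}}.$$

Let $n\to\infty$ and then $\iota\to0$. By exchangeability, $X_T^1-X_0^1\to0$ in probability. Thus $X_T^1$ converges in law to $\mu_0$, with or without conditioning on $\mathcal E$. Superadditivity and the weak lower semicontinuity of the KL divergence give

$$\liminf_{n\to\infty}\frac1n\mathrm{KL}(P_T|\pi^{\otimes n})\ge\liminf_{n\to\infty}\mathrm{KL}\big(\mathrm{Law}(X_T^1\mid\mathcal E)\,|\,\pi\big)\ge\mathrm{KL}(\mu_0|\pi).\qquad\square$$
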